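# Conditional stretched-exponential hardness for the non-oriented $d$-dimensional bin-packing problem

Claude

*Autonomous unpublished manuscript*

We study the packing of $d$-dimensional items into cubic bins when all orthogonal rotations are allowed. Let $0<\varepsilon<1/3$. Unless NP has quasi-polynomial algorithms, no polynomial-time lower bound or heuristic stays within a factor $2^{d^{1/3-\varepsilon}}$ of the optimum for all large $d$. Under Gap-ETH, this factor is also excluded as an asymptotic ratio in every large fixed dimension, for polynomial running times of degree up to $2^{d^{\varepsilon/5}}$. We also prove, with no assumption, that volume bounds from dual-feasible functions, averaged over all orientations, can be exponentially weak.

**Keywords**

non-oriented bin-packing problem, lower bounds, hardness of approximation

## 1. Introduction

In the $d$-dimensional bin-packing problem, rectangular items must be placed without overlap, parallel to the axes, in as few identical bins as possible. Throughout this paper the bin is a cube.

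An instance $D=(I,W)$ consists of the integer side $W$ of the bin and an explicit list $I$ of items. Item $i$ has integer sides $w_{i,1},\dots,w_{i,d}$ between $1$ and $W$. In the oriented problem ($dBP|O$), side $j$ must lie along axis $j$. In the non-oriented problem ($dBP|R$), the sides of each item may be permuted freely. We write $OPT(D)$ for the optimal number of bins and $|D|$ for the encoding length.

We say that an algorithm has *ratio* $\rho$ if it returns a number between $OPT(D)/\rho$ and $\rho\,OPT(D)$. This covers lower bounds as well as heuristics. The ratio is *asymptotic* if the guarantee is required only when $OPT(D)$ exceeds a threshold, which may depend on $d$.

Clautiaux, Jouglet and El Hayek [10] used the symmetry of a square bin to turn bounds for $2BP|O$ into bounds for $2BP|R$. Their scheme, which lists each item once per orientation, extends to any dimension. This raises the question of how good an efficiently computable bound can be in the presence of so much symmetry. The best published ratio for $dBP|R$ is exponential in $d$ [21], yet we know of no published hardness factor that grows with $d$. The reduction known for $dBP|O$ [20] stores its data in the order of the sides, and rotations erase this order.

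We prove that rotations do not make a ratio polynomial in $d$ attainable, under the following assumptions and time limits (Theorem 5.1). Fix $0<\varepsilon<1/3$.

- If $\mathrm{P}\ne\mathrm{NP}$ and $d$ is part of the input, no polynomial-time algorithm has a constant ratio.
- If NP does not have quasi-polynomial algorithms, no algorithm running in time $|D|^{\mathrm{poly}(d)}$ has ratio $2^{d^{1/3-\varepsilon}}$ for all large $d$.
- Under Gap-ETH, for every large fixed $d$, no polynomial-time algorithm of degree at most $2^{d^{\varepsilon/5}}$ has this asymptotic ratio.

The main step runs in the opposite direction to [10]. We show that freely rotating items in dimension about $k^3$ can simulate $k$-dimensional boxes whose orientations and positions are both fixed. Each coordinate of a box is stored in a range of side lengths, which a rotation cannot alter.

Section 2 reviews earlier work and the results that we use. The simulation is given in Section 3, and the boxes to which it is applied are built in Section 4. Section 5 contains the hardness results. In Section 6 we prove an unconditional exponential gap for the volume bounds of the scheme of [10].

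## 2. Literature Review

We first describe the lower bounds and the approximability results to which ours are compared. We then state the external results needed in the proofs.

### 2.1. Lower bounds for $dBP|R$

**Definition 2.1.** *A* dual-feasible function *(DFF) is a map $f:\{1,\dots,W\}\to[0,1]$ such that $\sum_j x_j\le W$ implies $\sum_j f(x_j)\le 1$.*

Fekete and Schepers [15] showed that applying one DFF to each axis, and adding up the modified volumes, gives a lower bound for $dBP|O$.

Let $\widehat D^F$ be the oriented instance that contains each item of $D$ once for each of the $d!$ permutations of its sides. Applying all permutations of the axes to a packing of $D$ gives a packing of $\widehat D^F$. This is the argument of [10], and it yields

$$OPT(\widehat D^F)\le d!\,OPT(D). \tag{1}$$

The following quantity, where $f_1,\dots,f_d$ range over all DFF, is therefore a lower bound for $OPT(D)$:

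$$L_{DFF}(D)=\max_{f_1,\dots,f_d}\left\lceil \frac1{d!}\sum_{i\in I}\sum_{\sigma}\prod_{j=1}^d f_j(w_{i,\sigma(j)})\right\rceil .$$

### 2.2. Approximability

Caprara [5] obtained asymptotic ratios arbitrarily close to $T_\infty^{d-1}$ for $dBP|O$, where $T_\infty\approx1.691$. Sharma [21] extended this to $dBP|R$. The true dependence on $d$ is among the open problems of the survey [9].

Chlebík and Chlebíková [8] proved that $2BP|R$ has no asymptotic approximation scheme unless $\mathrm{P}=\mathrm{NP}$. The result closest to ours is due to Ray and Sandeep [20]: when $d$ is part of the input, $dBP|O$ cannot be approximated within $d^{1-\varepsilon}$ unless $\mathrm{NP}=\mathrm{ZPP}$.

### 2.3. Results used in the proofs

#### 2.3.1. Gap colouring

Fix constants $\Delta$ and $\varepsilon_0>0$. An instance of *gap colouring* is a graph $G$ with $N$ vertices and maximum degree at most $\Delta$. It is *positive* if it is 3-colourable. It is *negative* if every assignment of three colours leaves at least $\varepsilon_0N$ edges monochromatic. For suitable constants, distinguishing the two cases is NP-hard [18].

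Gap-ETH [11, 16] asserts that, for some $\delta>0$, no $O(2^{\delta n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fixed positive fraction of the clauses. The reduction from this problem to gap colouring has linear size [3, 17]. Hence, under Gap-ETH and for suitable constants $\Delta,\varepsilon_0,\delta_0>0$, gap colouring cannot be decided in time $O(2^{\delta_0N})$.

#### 2.3.2. Projection games

A *projection game* $H$ is a simple bipartite graph $(X,Y,E)$ without isolated vertices, with a finite set of labels at each vertex. Each edge $e=xy$ carries a map $\pi_e$ from the labels of $x\in X$ to those of $y\in Y$. A labelling satisfies $e$ if $\pi_e$ sends the label of $x$ to the label of $y$. The value $\mathrm{val}(H)$ is the largest fraction of edges satisfied by one labelling.

The repeated game $H^u$ has vertex classes $X^u$ and $Y^u$ and edge set $E^u$. Its labels are $u$-tuples, and its maps act componentwise. We use Rao's parallel repetition theorem [19] in the form of [12, Corollary 1.2]:

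$$\mathrm{val}(H)\le1-\varepsilon_1\quad\Longrightarrow\quad \mathrm{val}(H^u)\le(1-\varepsilon_1^2/16)^u. \tag{2}$$

#### 2.3.3. Hoeffding's inequality

Consider a sum of $n$ independent variables, each confined to an interval of length at most one. It deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/n}$.

## 3. Simulating fixed boxes by non-oriented items

In this section we turn boxes that cannot move into items that can be moved and rotated. We reserve the word *box* for the former.

A *box system* of dimension $k$ is a finite indexed family $V$ of open boxes $v=\prod_{r=1}^k(v_r^-,v_r^+)$, with integer endpoints $0\le v_r^-<v_r^+\le M$. Let $\alpha(V)$ be the largest number of pairwise disjoint members of $V$. Let $\mathrm{sep}(v,w)$ be the number of coordinates in which the intervals of $v$ and $w$ are disjoint.

**Definition 3.1.** *A subfamily $U\subseteq V$ is* $\lambda$-spread *if every $v\in U$ satisfies*

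$$\sum_{w\in U\setminus\{v\}}2^{-\lambda\,\mathrm{sep}(v,w)}\le\frac12 .$$

**Theorem 3.1.** *Let $V$ be a box system of dimension $k$. Let $\lambda$ and $d$ be integers with $2^\lambda\ge4k$ and $d\ge512k^3\lambda$, and put $T=2^d|V|$. In time polynomial in $T$ and $\log M$, one can build an instance $D$ of $dBP|R$, with all sides larger than $W/3$, that has the following properties.*

1. *$OPT(D)\ge T|V|/(2\alpha(V))$.*
2. *If some random $\lambda$-spread subfamily contains each box with probability at least $1/z$, then $OPT(D)\le3zT$.*

We first describe $D$. Put $W=6(k+2)M$, and adopt the conventions $v_0^+=M$ and $v_{k+1}^-=0$. Each box $v$ defines *short* and *long* lengths

$$S_r(v)=\frac W3+rM+v_r^+\quad(0\le r\le k),\qquad L_r(v)=\frac{2W}3-rM-v_r^-\quad(1\le r\le k+1).$$

Short lengths lie strictly between $W/3$ and $W/2$, and long lengths exceed $W/2$. Since $1\le v_r^+\le M$ and $0\le w_{r'}^-\le M-1$, we have

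$$S_r(v)+L_{r'}(w)\le W\iff r<r',\ \text{ or }\ r=r'\text{ and }v_r^+\le w_r^-. \tag{3}$$

Put $m=256k^2\lambda$ and $q_r=r/(2k)$. Take a box $v$ and two binary arrays $\xi,\eta\in\{0,1\}^{k\times m}$. The *shape* $(v,\xi,\eta)$ has two sides for each index $(r,i)$:

- an *upper* side, equal to $S_r(v)$ if $\xi_{r,i}=1$ and to $L_{r+1}(v)$ otherwise;
- a *lower* side, equal to $S_{r-1}(v)$ if $\eta_{r,i}=1$ and to $L_r(v)$ otherwise.

Its other $d-2km$ sides are equal to $W$.

Give weight $q_r$ to a side $S_r(v)$, weight $1-q_{r-1}$ to a side $L_r(v)$, and weight $1$ to a side $W$. The weight of a shape is the product of the weights of its sides. This is the probability of $(\xi,\eta)$ when the bits are independent, with means $q_r$ for $\xi_{r,i}$ and $q_{r-1}$ for $\eta_{r,i}$.

Let $c_r=(q_{r-1}+q_r)/2$. A shape is *typical* if, for all $r=1,\dots,k$,

$$\sum_{i=1}^m(\xi_{r,i}-c_r)\ge\frac m{8k}\qquad\text{and}\qquad\sum_{i=1}^m(c_r-\eta_{r,i})\ge\frac m{8k}. \tag{4}$$

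Both sums have mean $m/(4k)$. By Hoeffding's inequality, the typical shapes of each box have total weight at least $1-2ke^{-8\lambda}\ge1/2$.

The instance $D$ consists of $T$ copies of every typical shape. Note that there are at most $T$ shapes.

The weights do not form a DFF. However, two sides that fit together have total weight above one only when they certify that two boxes are disjoint. The next lemma exploits this fact.

**Lemma 3.1.** *The items packed in one bin have total weight at most $\alpha(V)$, whatever their orientations and positions.*

*Proof.* On each axis, an item occupies an open interval longer than $W/3$. The *anchor* of this interval is $W/3$ if the interval contains that point, and $2W/3$ otherwise. Each interval contains its anchor, so disjoint intervals have different anchors.

For each axis $j$, draw $t_j\in\{W/3,2W/3\}$ and $\tau_j\in\{1,\dots,k\}$, all uniformly and independently. A side lying along axis $j$ *passes* according to the following rules.

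- A side $S_r(v)$ passes if its anchor is $t_j$ and $\tau_j\le r$.
- A side $L_r(v)$ passes if its anchor is $t_j$ or $\tau_j\ge r$.
- A side $W$ always passes.

These events have probabilities $q_r$, $1-q_{r-1}$ and $1$. Say that an item passes if all its sides do. The expected number of passing items is then the total weight in the bin.

Take two passing items. Their intervals are disjoint on some axis $j$, where neither side can equal $W$. One of the two anchors differs from $t_j$. The corresponding side passes, so it is a long side $L_{r'}(w)$ with $r'\le\tau_j$. The other side is then smaller than $W/2$, so it is a short side $S_r(v)$ with $r\ge\tau_j$. By (3), $r=r'$ and $v_r^+\le w_r^-$.

Thus the passing items come from distinct, pairwise disjoint boxes, and there are never more than $\alpha(V)$ of them. □

For the converse we use the fact that the upper sides of index $r$ are short slightly more often than the lower sides of index $r$.

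**Lemma 3.2.** *Let $U$ be $\lambda$-spread. There is a random packing of one bin that contains each typical shape of each box of $U$ with probability at least $1/2$.*

*Proof.* Reserve two axes for each index $(r,i)$. For each $v\in U$ and each index, an independent fair coin decides which of the two axes receives the upper side. All shapes of $v$ use the same coins. Short sides are placed against the wall at $0$, and long sides against the wall at $W$.

Two different shapes of the same box $v$ differ in some bit. On the corresponding axis their sides are $S_r(v)$ and $L_{r+1}(v)$ for some $r$. By (3), they do not overlap.

Now consider two boxes of $U$. Name them $v$ and $w$ in such a way that $R=\{r:v_r^+\le w_r^-\}$ has at least $\mathrm{sep}(v,w)/2$ elements. Let $J$ be the set of indices $(r,i)$ with $r\in R$ at which the coins of $v$ and $w$ differ. Discard the typical shapes $(v,\xi,\eta)$ and $(w,\xi',\eta')$ for which, respectively,

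$$\sum_{(r,i)\in J}(\xi_{r,i}-c_r)\le0,\qquad\qquad\sum_{(r,i)\in J}(c_r-\eta'_{r,i})\le0 .$$

Suppose that $(v,\xi,\eta)$ and $(w,\xi',\eta')$ are both kept. Adding the two sums shows that some $(r,i)\in J$ has $\xi_{r,i}=1$ and $\eta'_{r,i}=0$. As the coins differ at this index, the upper side $S_r(v)$ and the lower side $L_r(w)$ lie along the same axis. Since $r\in R$, (3) shows that the two shapes do not overlap. After treating every pair of boxes in this way, we are left with a packing.

It remains to bound the probability that a fixed typical shape is discarded. For a given pair of boxes, each of the $|R|m$ candidate indices belongs to $J$ independently with probability $1/2$. By (4), the relevant sum has mean at least $|R|m/(16k)$. By Hoeffding's inequality, it is nonpositive with probability at most

$$\exp\left(-\frac{2|R|m}{256k^2}\right)=e^{-2\lambda|R|}\le2^{-\lambda\,\mathrm{sep}(v,w)}.$$

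The sum of these probabilities over the other boxes of $U$ is at most $1/2$. □

*Proof of Theorem 3.1.* The total weight of $D$ is at least $T|V|/2$, so Lemma 3.1 gives the first property.

For the second, apply Lemma 3.2 to the random subfamily. We obtain a random one-bin packing that contains each typical shape with probability at least $1/(2z)$. Consider the linear program that covers each typical shape $T$ times by one-bin packings. It has a solution of value $2zT$. It has at most $T$ covering constraints, so a basic optimal solution has at most $T$ positive variables. Rounding these up uses at most $2zT+T\le3zT$ bins. □

## 4. Hard box systems

We now build box systems for which it is hard to tell which property of Theorem 3.1 applies. As in [13], each box represents a local solution of a game. As in [14], positive instances are randomized so that all local solutions are used equally often.

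### 4.1. A suitable game

Call a game *ternary* if every degree is a power of three, with $3^0=1$ allowed. Call it *uniformly satisfiable* if there is a random labelling that always satisfies every edge, and in which the label of each $x\in X$ is uniformly distributed.

In our games, each vertex of $X$ has exactly $Q$ labels and each vertex of $Y$ has at most $Q$. We write $\nu$ for the number of edges and $\Delta_H$ for the maximum degree. The parameter $\mu$ below trades edges for labels, a standard device in reductions from Gap-ETH [6].

**Lemma 4.1.** *There is a constant $\varepsilon_1>0$ with the following property. Given an instance $G$ of gap colouring and an integer $1\le\mu\le N$, one can build, in time polynomial in $N$ and $Q$, a ternary game $H$ with $\nu=O(\mu^2)$ and $Q=36^{\lceil N/\mu\rceil}$ such that:*

1. *if $G$ is positive, then $H$ is uniformly satisfiable;*
2. *if $G$ is negative, then $\mathrm{val}(H)\le1-\varepsilon_1$;*
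3. *if $\mu=N$, then $\Delta_H=O(1)$.*

*Proof.* We may assume that $G$ has an edge. Greedily partition its vertices into at most $\Delta^2+1$ classes, so that vertices in a class are at distance at least three. Split the classes into $O(\mu)$ *cells* of exactly $\lceil N/\mu\rceil$ vertices, adding isolated vertices where needed.

No edge lies inside a cell, and the edges between two cells form a matching. Split each nonempty matching into as few *chunks* of at most $t=\lceil N/\mu^2\rceil$ edges as possible. There are $O(N/t)$ chunks. This is clear if $t=1$, and otherwise it follows from $\mu^2\le2N/t$.

Let $\Gamma$ be the group of permutations of $\{1,2,3\}$. For each cell $A$ that meets an edge, $Y$ contains a vertex $P_A$ with label set $\Gamma^A$ and a vertex $C_A$ with label set $\{1,2,3\}^A$. For each chunk $F$, it contains a vertex $Z_F$ with label set $\Gamma^F$.

Let $F$ be a chunk between cells $A$ and $B$, and write its edges as $ab$ with $a\in A$ and $b\in B$. It gives two vertices of $X$, each with labels $\sigma\in\Gamma^{A\cup B}$.

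- The first is joined to $P_A$, $P_B$ and $Z_F$. The projections are $\sigma|_A$, $\sigma|_B$ and $(\sigma_b\sigma_a^{-1})_{ab\in F}$.
- The second is joined to $C_A$, $C_B$ and $Z_F$. The projections are $(\sigma_a(1))_{a\in A}$, $(\sigma_b(2))_{b\in B}$ and $(\sigma_b\sigma_a^{-1})_{ab\in F}$.

Finally, round the degree of each $y\in Y$ up to a power of three by attaching new vertices of degree one. Each new vertex copies the label set of an existing neighbour of $y$, and its projection to $y$. This at most triples the number of edges, so $\nu=O(N/t)=O(\mu^2)$. If $\mu=N$, the cells are singletons and all degrees are bounded.

Suppose that $G$ has a proper colouring $c$. Draw independent uniform permutations $\varphi_a\in\Gamma$ for all vertices $a$. Give $P_A$, $C_A$ and $Z_F$ the labels $\varphi|_A$, $(\varphi_a(c(a)))_{a\in A}$ and $(\varphi_b\varphi_a^{-1})_{ab\in F}$. Give the first vertex of $F$ the label $\varphi|_{A\cup B}$.

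For the second vertex of $F$, fix $g\in\Gamma^{A\cup B}$ with $g_a(1)=c(a)$ on $A$, with $g_b(2)=c(b)$ on $B$, and with $g_a=g_b$ for $ab\in F$. Such a $g$ exists because $F$ is a matching and $c$ is proper. Use the label $(\varphi_ag_a)_{a\in A\cup B}$. Each copy receives the label of its original. All edges are satisfied, and each label on $X$ is uniform.

Conversely, take any labelling. Read $\varphi_a$ from $P_A$ and $c'(a)$ from $C_A$, and colour $a$ with $c(a)=\varphi_a^{-1}(c'(a))$. Suppose that the six game edges of a chunk $F$ are satisfied, and let $\sigma$ be the label of its second vertex. For $ab\in F$ we have $\varphi_b\varphi_a^{-1}=\sigma_b\sigma_a^{-1}$. Hence $\varphi_a^{-1}\sigma_a$ and $\varphi_b^{-1}\sigma_b$ are the same permutation $g$, and $c(a)=g(1)\ne g(2)=c(b)$.

If $G$ is negative, at least $\varepsilon_0N/t$ chunks contain a monochromatic edge. Each of them has an unsatisfied game edge of its own. These edges form a constant fraction of all edges. □

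### 4.2. Two combinatorial lemmas

Disjointness of boxes can express an inequality between two labels, but not an equality. We obtain approximate equality from cycles of inequalities.

For $w,w'\in\mathbb F_3^t$, write $w\to w'$ if $w'_p=w_p+1$ for some coordinate $p$. Put $\theta=\log_32$. The first step of the next proof is the bound on the Sperner capacity of the cyclic triangle [4], with the argument of Blokhuis [2].

**Lemma 4.2.** *Let $A_1,\dots,A_h\subseteq\mathbb F_3^t$. Suppose that $w\to w'$ whenever $w\in A_i$, $w'\in A_j$ and $i<j$. Then $\sum_i(|A_i|/3^t)^\theta\le1$.*

*Proof.* Call $w^1,\dots,w^n$ a *chain* if $w^i\to w^j$ for all $i<j$. The multilinear polynomial $\prod_p(z_p-w^i_p-1)$ is nonzero at $w^i$ and vanishes at all later terms of the chain. These $n$ polynomials are therefore linearly independent, and $n\le2^t$.

We show by induction on $t$ that every set $A\subseteq\mathbb F_3^t$ contains a chain of length at least $|A|^\theta$. The case $t=0$ is trivial. Otherwise, split $A$ by its first coordinate into parts of sizes $n_1\ge n_2\ge n_3$. In a suitable order, the two largest parts have first coordinates $c$ and $c+1$. Concatenating their chains gives a chain of length at least $n_1^\theta+n_2^\theta$.

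This length is at least $(n_1+n_2+n_3)^\theta$. Indeed, by homogeneity and concavity it suffices to check the triples $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$, and $3^\theta=2$.

Concatenating such chains for $A_1,\dots,A_h$ gives a chain. Hence $\sum_i|A_i|^\theta\le2^t=(3^t)^\theta$. □

We also need to separate the boxes of unrelated edges. This amounts to representing a line graph by boxes, a problem studied in [1]. The second construction below is that of [7].

**Lemma 4.3.** *In time polynomial in $\nu^u$, one can assign a box of dimension $k_0$ to each edge of $H^u$, so that $\mathrm{sep}=0$ for edges with a common endpoint and $\mathrm{sep}\ge u$ for all other pairs. One may take $k_0=O(u\log^2(u\nu))$. Alternatively, one may take $k_0$ bounded in terms of $u$ and $\Delta_H$ alone.*

*Proof.* Take a prime $p$ between $\max(3u,\nu)$ and twice this number. Number the vertices of $X$, and those of $Y$, by distinct elements of $\mathbb F_p$. View the tuples $x\in X^u$ and $y\in Y^u$ as polynomials of degree less than $u$, and fix $3u$ evaluation points.

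Create a coordinate for each evaluation point $t$, each pair of bit positions $(i,i')$ and each pair of bits $(\beta,\beta')$. For an edge $xy$, compare bit $i$ of $x(t)$ with $\beta$, and bit $i'$ of $y(t)$ with $\beta'$. Its interval is $(0,1)$ if both agree, $(1,2)$ if both differ, and $(0,2)$ otherwise.

Edges with a common endpoint are never separated. If $x\ne x'$ and $y\ne y'$, then at least $u$ of the points satisfy both $x(t)\ne x'(t)$ and $y(t)\ne y'(t)$. Each such point gives a separating coordinate.

For the alternative bound, greedily partition the edges of $H^u$ into classes whose members are at distance at least three in the line graph. The number of classes is bounded in terms of $u$ and $\Delta_H$. A class $e^1,\dots,e^n$ gives the following coordinate: $e^i$ receives $(i,i+1)$, each edge adjacent to $e^i$ receives $(0,i+1)$, and all other edges receive $(0,1)$. Add a second coordinate with the order of the class reversed.

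Adjacent edges are never separated. An edge distinct from $e^i$ and not adjacent to it is separated from it in at least one of the two coordinates. It remains to repeat every coordinate $u$ times. □

### 4.3. The box system

**Proposition 4.1.** *Let $H$ be a game given by Lemma 4.1, and let $u\ge1$. In time polynomial in $(\nu Q)^u$, one can build a system $V$ of $(\nu Q)^u$ boxes of dimension $k=k_0+O(u\log^2\Delta_H)$ with the following properties.*

1. *$\alpha(V)\le\mathrm{val}(H^u)^{1/5}\,\nu^u$.*
2. *If $H$ is uniformly satisfiable and $2^\lambda\ge4u\nu$, some random $\lambda$-spread subfamily contains each box with probability $Q^{-u}$.*

*Proof.* Write $\Delta_H=3^g$. For each vertex $z$ of $H$, of degree $3^{g(z)}$, fix a bijection $\omega_z$ from its edges to the vectors of $\mathbb F_3^g$ that vanish beyond coordinate $g(z)$. Also give $z$ a binary name $\kappa(z)$ of length $O(\log\Delta_H)$, so that two vertices with a common neighbour have different names. This can be done greedily.

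Number the labels of each vertex of $H^u$ by distinct integers in $\{1,\dots,Q^u\}$. Let $M$ exceed $Q^u$ and all the endpoints used in Lemma 4.3.

There is one box $(e,a)$ for each edge $e=xy$ of $H^u$ and each label $a$ of $x$. Write $e=(e_1,\dots,e_u)$ with $e_j=x_jy_j$. The first $k_0$ intervals of the box are those assigned to $e$ by Lemma 4.3.

Next there is an *$X$-coordinate* for each $j\le u$, each $p\le g$, each $c\in\mathbb F_3$, each position $i$ in the names and each bit $\beta$. In this coordinate the interval of $(e,a)$ is

$$\begin{cases}(0,a)&\text{if }\omega_{x_j}(e_j)_p=c\text{ and }\kappa(y_j)_i=\beta,\\ (a,M)&\text{if }\omega_{x_j}(e_j)_p=c+1\text{ and }\kappa(y_j)_i\ne\beta,\\ (0,M)&\text{otherwise.}\end{cases}$$

The *$Y$-coordinates* are defined in the same way, with $x_j$ and $y_j$ exchanged and with $\pi_e(a)$ in place of $a$.

*First property.* Let $U$ be a family of pairwise disjoint boxes. Two boxes whose edges share $x$ are separated neither in the first $k_0$ coordinates nor in a $Y$-coordinate. Symmetrically, boxes whose edges share $y$ can be separated only in a $Y$-coordinate. In particular, $U$ contains at most one box per edge.

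Fix $x\in X^u$, of degree $3^t$. Encode each edge $e$ at $x$ by the word $(\omega_{x_j}(e_j))_{j\le u}$, omitting the positions that are always zero. This is a bijection onto $\mathbb F_3^t$.

Let $(e,a)$ and $(e',a')$ be boxes of $U$ at $x$, with $a<a'$. They are separated in an $X$-coordinate. Their intervals there must be $(0,a)$ and $(a',M)$, because $(a,M)$ meets $(0,a')$. Hence the words $w$ of $e$ and $w'$ of $e'$ satisfy $w\to w'$.

Let $\phi(x,a)$ be the number of boxes of $U$ at $x$ with label $a$, divided by $\deg x$. Define $\phi(y,b)$ likewise, using projected labels. Lemma 4.2, and the symmetric argument for $y$, give

$$\sum_a\phi(z,a)^\theta\le1\qquad\text{for every vertex }z\text{ of }H^u. \tag{5}$$

For $v=(e,a)\in U$ with $e=xy$, put $\phi_v=\phi(x,a)$ and $\psi_v=\phi(y,\pi_e(a))$. By (5), we can label the vertices independently so that $z$ receives $a$ with probability at least $\phi(z,a)^\theta$. Counting the satisfied edges in expectation gives

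$$\sum_{v\in U}(\phi_v\psi_v)^\theta\le\mathrm{val}(H^u)\,\nu^u .$$

Inequality (5) also gives

$$\sum_{v\in U}\phi_v^{\theta-1}=\sum_x\deg x\sum_a\phi(x,a)^\theta\le\nu^u,$$

and similarly $\sum_{v\in U}\psi_v^{\theta-1}\le\nu^u$.

Apply Hölder's inequality to these three sums, with weights $\frac{1-\theta}{1+\theta}$, $\frac\theta{1+\theta}$ and $\frac\theta{1+\theta}$. The powers of $\phi_v$ and $\psi_v$ cancel, and we obtain

$$|U|\le\mathrm{val}(H^u)^{(1-\theta)/(1+\theta)}\,\nu^u.$$

The exponent is larger than $1/5$.

*Second property.* Label the $u$ components with independent samples of the random labelling of $H$. Let $U$ contain, for each edge $e=xy$, the box $(e,a)$ where $a$ is the label of $x$. Each box belongs to $U$ with probability $Q^{-u}$.

We claim that two boxes of $U$ whose edges $e,e'$ differ in $h$ components have $\mathrm{sep}\ge h$. If the edges have no common endpoint, this follows from Lemma 4.3.

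Suppose that they share $x$, and hence the label $a$. If $e_j\ne e'_j$, the names of $y_j$ and $y'_j$ differ at some position $i$. Moreover $\omega_{x_j}(e_j)$ and $\omega_{x_j}(e'_j)$ differ at some position $p$, where their values are $c$ and $c+1$ in some order. So, for each such $j$, one $X$-coordinate gives the two boxes the intervals $(0,a)$ and $(a,M)$.

If the edges share $y$, their projected labels are equal because all edges are satisfied. The same argument then applies to the $Y$-coordinates.

The sum in Definition 3.1 is therefore at most $(1+\nu2^{-\lambda})^u-1\le e^{1/4}-1<1/2$. □

## 5. Hardness results

**Theorem 5.1.** *Let $0<\varepsilon<1/3$. The following statements hold for $dBP|R$ with a cubic bin, even when all sides exceed $W/3$.*

1. *Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a constant ratio when $d$ is part of the input.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, no algorithm running in time $|D|^{\mathrm{poly}(d)}$ has ratio $2^{d^{1/3-\varepsilon}}$ for all sufficiently large $d$.*
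3. *Under Gap-ETH, for every sufficiently large fixed $d$, no algorithm running in time $O(|D|^C)$ with $C\le2^{d^{\varepsilon/5}}$ has asymptotic ratio $2^{d^{1/3-\varepsilon}}$.*

*Proof.* Start from an instance $G$ of gap colouring. Apply Lemma 4.1, Proposition 4.1 and Theorem 3.1, with $\lambda=\lceil\log_2(4\max(k,u\nu))\rceil$ and any $d\ge512k^3\lambda$. This builds an instance $D$ in time polynomial in $T=2^d(\nu Q)^u$.

Define $\gamma>0$ by $2^{-5\gamma}=1-\varepsilon_1^2/16$. Using (2), we obtain

$$G\text{ positive}\ \Rightarrow\ OPT(D)\le3TQ^u,\qquad G\text{ negative}\ \Rightarrow\ OPT(D)\ge\tfrac12\,2^{\gamma u}\,TQ^u. \tag{6}$$

An algorithm with ratio $\rho$ therefore decides $G$ as soon as $2^{\gamma u}>6\rho^2$.

For the first statement, take $\mu=N$, a sufficiently large constant $u$, and the alternative bound of Lemma 4.3. Then $Q$ and $k$ are bounded, and $d=512k^3\lambda=O(\log N)$. The reduction takes polynomial time.

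For the other two statements, put $\rho=2^{d^{1/3-\varepsilon}}$ and $u=\lceil d^{1/3-\varepsilon/2}\rceil$, and use the first bound of Lemma 4.3. Suppose that $\mu\le\lceil4^{d^{\varepsilon/5}}\rceil$. Then $\log(u\nu)$ and $\lambda$ are $O(d^{\varepsilon/5})$, and $k=O(u\,d^{2\varepsilon/5})$. Hence

$$512k^3\lambda=O(d^{1-3\varepsilon/2+7\varepsilon/5})=O(d^{1-\varepsilon/10}).$$

For large $d$, both $d\ge512k^3\lambda$ and $2^{\gamma u}>6\rho^2$ hold.

For the second statement, take $\mu=N$ and $d=\lceil(\log_2N)^{5/\varepsilon}\rceil$. Then $Q=36$ and $|D|=2^{O(d)}$. The algorithm would decide gap colouring in time $2^{(\log N)^{O(1)}}$.

For the third statement, fix $d$, take $\mu=\lceil4^{d^{\varepsilon/5}}\rceil$, and let $N$ grow. We always have $OPT(D)\ge T/2$, which tends to infinity, so the asymptotic guarantee applies. We may assume that $C\ge1$. Up to a factor depending only on $d$, the total running time is $2^{O(CuN/\mu)}$, where the implied constant does not depend on $d$. Now $Cu/\mu\le u\,2^{-d^{\varepsilon/5}}$, which tends to zero as $d$ grows. For large $d$ the running time is thus $O(2^{\delta_0N})$, contradicting Gap-ETH. □

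Statements 2 and 3 allow enough time to construct $\widehat D^F$. They therefore apply to the scheme of [10], whichever polynomial-time oriented bound is used inside it. The replicated instances are themselves hard.

**Corollary 5.1.** *Statements 2 and 3 of Theorem 5.1 hold, under the same assumptions, for $dBP|O$ restricted to instances of the form $\widehat D^F$.*

*Proof.* Both bounds in (6) hold for $\widehat D^F$ after multiplication by $d!$. The upper bound follows from (1). The lower bound follows from Lemma 3.1, since the total weight is multiplied by $d!$. The factor $d!$ in the size of the instance affects neither running-time argument. □

## 6. An unconditional gap for $L_{DFF}$

For the bound of Section 2.1 we can prove a larger gap, with no complexity assumption. In the instance below, each placement of an item is wasteful according to one of two measures, and the relevant measure depends on the placement.

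**Theorem 6.1.** *For every multiple $d$ of $10$ and every integer $T\ge1$, there is an instance $D$ of $dBP|R$ with a cubic bin such that $L_{DFF}(D)\le d(d+1)T$ and $OPT(D)\ge2^{d/50-1}T$.*

*Proof.* Put $s=d/10$, $\chi=(1/10)^s(9/10)^{9s}$ and $K=\lceil3^{-s}/\chi\rceil$. Then $1\le K3^s\chi\le2$. Let $W=12(K+1)$. For $i=1,\dots,K$, the instance has $3^sT$ items of type $i$. Each has $s$ short sides $a_i=W/4+i$ and $9s$ long sides $b_i=W-a_i+1$.

We first bound $L_{DFF}$. Let $f_1,\dots,f_d$ be DFF, and let $f$ be their average, which is also a DFF. An item of type $i$ contributes $\binom ds^{-1}$ times the coefficient of $\zeta^s$ in $\prod_j(f_j(a_i)\zeta+f_j(b_i))$. By the inequality of arithmetic and geometric means, this coefficient is at most

$$\inf_{\zeta>0}\zeta^{-s}\bigl(f(a_i)\zeta+f(b_i)\bigr)^d=f(a_i)^sf(b_i)^{9s}/\chi .$$

We have $\binom ds\chi\ge1/(d+1)$, because $s$ is the mode of the binomial law with parameters $d$ and $1/10$. The contribution of the item is therefore at most $(d+1)f(a_i)^sf(b_i)^{9s}$.

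Let $g_0=0$ and $g_i=\max_{i'\le i}f(a_{i'})$. As $3a_i\le W$, we have $g_i\le1/3$. As $a_{i'}+b_i\le W$ for $i'<i$, we have $f(b_i)\le1-g_{i-1}$.

At most $d/3$ indices satisfy $g_i-g_{i-1}>1/d$, and for them $f(a_i)^sf(b_i)^{9s}\le3^{-s}$. For the others, $f(a_i)+f(b_i)\le1+1/d$, so this product is at most $(1+1/d)^d\chi\le e\chi$. The total contribution is at most

$$(d+1)\,3^sT\left(\tfrac d3\,3^{-s}+eK\chi\right)\le(d+1)\left(\tfrac d3+2e\right)T\le d(d+1)T .$$

We now bound the number of items in one bin. Call a short side *central* if its open interval contains $W/2$, and let $c$ be the number of central short sides of a packed item. For an item of type $i$, the following facts hold.

- A non-central short side lies in one half of its axis. It contains either both $W/4$ and $a_i-\frac12$, or both $3W/4$ and $W-a_i+\frac12$.
- A long side contains $a_i-\frac12$, $W/2$ and $W-a_i+\frac12$. It also contains at least one of $W/4$ and $3W/4$.

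On each axis, put masses $\frac1{10},\frac8{10},\frac1{10}$ at $W/4$, $W/2$, $3W/4$. An item with $c\ge s/10$ has product measure at least $8^c\chi\ge2^{s/5}\chi$. The bin has measure one, so it holds at most $2^{-s/5}K3^s$ such items.

Next fix $i$, and put masses $\frac9{20},\frac1{10},\frac9{20}$ at $a_i-\frac12$, $W/2$, $W-a_i+\frac12$. An item of type $i$ with $c<s/10$ has product measure at least

$$(9/20)^{s-c}(1/10)^c\ge\left(0.45^{0.9}\,0.1^{0.1}\right)^s\ge\left(2^{1/5}/3\right)^s .$$

Summing over the $K$ types, the bin holds at most $2^{-s/5}K3^s$ items with $c<s/10$.

There are $K3^sT$ items in all, so $OPT(D)\ge2^{s/5-1}T$. □

## 7. Concluding remarks

Under the assumptions of Theorem 5.1, the symmetry of a cubic bin does not yield efficient bounds with a ratio polynomial in $d$. Our results concern large $d$, and say nothing about the quality of the bounds of [10] in two or three dimensions.

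We have not closed the gap between $2^{d^{1/3-\varepsilon}}$ and the exponential ratio of [21]. The exponent $1/3$ comes from Section 3: there are $k$ ranges of lengths, and each needs about $k^2$ axes to reveal a difference of order $1/k$ between two frequencies.

For fixed $d$, we do not exclude polynomial-time algorithms of arbitrarily large degree. Some limit on the degree is necessary for our instances. When all sides exceed $W/3$, a bin holds at most $2^d$ items, so enumerating the one-bin packings and applying greedy set cover gives ratio $O(d)$. Removing the limit would require items with very small sides.
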